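# Controllability of linear multi-agent systems by switching matrix-weighted signed topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far a linear multi-agent system can be steered by switching its topology. The signed graph is undirected and connected, its signs are fixed, and its semidefinite weights of size $d\ge2$ may be chosen. The agents share the coefficient matrix $BK$. On a structurally balanced graph they are identical, and their signed average, which no topology affects, is removed from the state. Firstly, for at least three agents, finitely many topologies can connect any two nonzero states without a leader if and only if every pair $(A_i,BK)$ is controllable and an explicit quadratic barrier is absent. Secondly, two topologies differing on one edge suffice for identical controllable agents with singular $BK$ (symmetric if $d=2$). Thirdly, for symmetric positive definite $BK$, three topologies produce every orientation-preserving linear map up to a positive factor. Finally, for first-order agents with no bound on the weights, the reachable set and the infimal control energy of one fully actuated leader are found exactly. On an unbalanced graph this energy does not depend on the size of the network.

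## 1. Introduction

In a multi-agent system, each individual acts on information from its neighbors, and a basic question is which collective states can be produced. Tanner [1] formulated it as the controllability of a leader-follower system. Graph symmetries and equitable partitions were then shown to obstruct controllability [2, 3], and the theory was carried over to signed networks [4]. Under switching topologies, structural controllability was related to the connectivity of the union graph [5].

Matrix weights describe interactions that mix the state components of neighboring agents. Pan et al. [6] bounded the controllable subspace of such networks by graph partitions. Zhao, Ji, Liu and Lin [7] added negative weights, general linear dynamics, heterogeneity and switching. They gave necessary conditions through equitable partitions and a sufficient condition through the union graph. Controllability for all admissible weights is considered in [8].

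In the switching model of [7], the switching signal is already a control, but it is analyzed only as a means of spreading the input of the leaders. This leaves two questions. What can switching achieve by itself? Do matrix weights allow anything that scalar weights do not? The difficulty is the sign constraint. A Laplacian flow cannot be reversed, so invariant cones and balls may obstruct controllability even when there is no invariant subspace. Rank tests and partitions do not detect them.

The closest results known to us either drop the sign constraint or use scalar weights. Chen, Belabbas and Başar [9] steer formations by scalar weights of arbitrary sign. Brockett [10] and Abdelgalil and Georgiou [11] assign transition matrices by unconstrained centralized feedback. With nonnegative scalar weights, the reachable sets are diffusion polytopes, which depend on the graph in a complicated way [12]. Concerning energy, stable symmetric networks with a fixed topology and few inputs have exponentially large worst-case cost [13], and temporal networks can be much cheaper [14].

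This paper answers both questions for designable weights. Its contributions, under the assumptions of Section 3, are the following.

(1) A necessary and sufficient condition for controllability by switching alone is proved for arbitrary coefficient matrices and at least three agents (Theorem 1).

(2) For two large classes of agents, the number of topologies is shown to be independent of the network. Two suffice for identical controllable agents with singular $BK$, symmetric if $d=2$ (Theorem 2). For $BK\succ0$, three control the entire transition matrix up to scale (Theorem 3). With $d=1$, the latter can fail for any number of topologies.

(3) For first-order agents with unbounded weights, the reachable set and the infimal energy are determined exactly (Theorems 4 and 5). An observability result follows by duality.

(4) For the same agents with $d\ge3$, every contraction on $d-1$ components is approximated without attenuation when the last component starts at zero (Theorem 6).

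Section 2 collects the preliminaries and Section 3 gives the model. Sections 4, 5 and 6 contain the results. Examples and conclusions follow in Sections 7 and 8.

## 2. Notations and Preliminaries

The vectors $\mathbf e_i$ are the standard unit vectors, $E_{ab}=\mathbf e_a\mathbf e_b^T$, and $t_+=\max\{t,0\}$. Norms are Euclidean. The symbols $\succ$ and $\succeq$ refer to symmetric matrices.

**Signed graphs.** Let $G=(V,E,s)$ be a simple, undirected, connected graph with $n\ge2$ vertices and signs $s_e=\pm1$. For $e=\{i,j\}$ with $i<j$, put
$$b_e=\mathbf e_i-s_e\mathbf e_j,\qquad L_e=b_eb_e^T .$$
Then $b_e^Tb_e=2$, and $b_e^Tb_f=\pm1$ for adjacent edges $e,f$. Let $X_0=\operatorname{span}\{b_e\}$ and $r=\dim X_0$. The graph is *balanced* if some $\sigma\in\{\pm1\}^n$ satisfies $\sigma_i=s_e\sigma_j$ on every edge. In that case $X_0=\sigma^\perp$ and $r=n-1$. Otherwise $X_0=\mathbb R^n$.

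**Switched systems.** Let $\mathcal Z$ be a set of linear maps of a Euclidean space $X$ of dimension $N\ge2$. Its transition matrices form the semigroup
$$\mathcal S(\mathcal Z)=\{\exp(h_kZ_k)\cdots\exp(h_1Z_1):k\ge1,\ Z_j\in\mathcal Z,\ h_j\ge0\}.$$
We call $\mathcal Z$ *controllable* if $\mathcal S(\mathcal Z)x=X\setminus\{0\}$ for every $x\ne0$. We call it *irreducible* if its only common invariant subspaces are $0$ and $X$. The Lie algebra it generates is $\operatorname{Lie}\mathcal Z$, and $GL^+(X)$ is the group of maps with positive determinant. The next two lemmas are known.

**Lemma 1.**

(a) [15, 16] If $\operatorname{Lie}\mathcal Z$ is $\mathfrak{sl}(X)$ or $\mathfrak{gl}(X)$, then the interior of $\mathcal S(\mathcal Z)$ in $SL(X)$ or $GL^+(X)$, respectively, is dense in $\mathcal S(\mathcal Z)$.

(b) [15, 16] Controllability implies the rank condition $(\operatorname{Lie}\mathcal Z)x=X$ for all $x\neq0$. Under the rank condition, $\mathcal S(\mathcal Z)x$ and $\mathcal S(-\mathcal Z)x$ have interior points arbitrarily near each $x\ne0$.

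(c) [17] If $\mathcal S(\mathcal Z)x$ is dense in $X$ for every $x\ne0$, then $\mathcal Z$ is controllable.

**Lemma 2** (San Martin and Tonelli [18]; see also [19]). Let $\mathcal S$ be a proper subsemigroup of $SL(X)$ with nonempty interior. For some $1\le k<N$, the Grassmannian of $k$-planes contains a compact $\mathcal S$-invariant set with nonempty interior, all of whose members are transverse to one subspace of codimension $k$.

This set is the projection to a Grassmannian of the invariant control set associated with the flag type of $\mathcal S$, which lies in an open Bruhat cell.

Following the enlargement method of Jurdjevic and Kupka [20], let $\mathcal V(\mathcal Z)$ consist of all $Z$ such that $\exp(hZ)$, $h\ge0$, maps every closed $\mathcal S(\mathcal Z)$-invariant set into itself. By the Lie–Trotter formula, $\mathcal V=\mathcal V(\mathcal Z)$ is a closed convex cone containing $\mathcal Z$. The set $\mathfrak g=\mathcal V\cap(-\mathcal V)$ is the Lie algebra of the closed group preserving these sets. Moreover $\exp(H)\mathcal V\exp(-H)=\mathcal V$ for $H\in\mathfrak g$.

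## 3. Switching Matrix-Weighted Signed Networks with Linear Agents

A *topology* on $G$ is a family $W=(W_e)_{e\in E}$ of $d\times d$ matrices $W_e\succeq0$. The edge $e=\{i,j\}$ has weight $\mathcal A_{ij}=s_eW_e$, and $|\mathcal A_{ij}|=W_e$. A topology is *definite* if all $W_e\succ0$, and *empty* if all $W_e=0$. As in [7], the agents obey
$$\dot x_i=A_ix_i+Bu_i,\qquad u_i=K\sum_{j\in N_i}\big(\mathcal A_{ij}x_j-|\mathcal A_{ij}|x_i\big),\qquad x_i\in\mathbb R^d,$$
where $N_i$ is the neighbor set. With $F=BK$ and $\tilde A=\operatorname{diag}(A_1,\dots,A_n)$, this reads
$$\dot x=\tilde L_{W(t)}x,\qquad \tilde L_W=\tilde A-\sum_{e\in E}L_e\otimes FW_e, \tag{1}$$
where $W(t)$ is piecewise constant with finitely many switches. There is no external input, except in Theorem 5.

**Standing assumption.** We have $d\ge2$. If $G$ is balanced, all $A_i$ are equal.

Put $X=X_0\otimes\mathbb R^d$ and $N=rd$. For unbalanced $G$, this is the whole state space. For balanced $G$, both $X$ and $X^\perp=\sigma\otimes\mathbb R^d$ are invariant, and the motion in $X^\perp$ does not depend on the topology. Unless stated otherwise, all matrices act on $X$.

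**Definition 1.** A family of topologies *controls* system (1) if the corresponding set of matrices $\tilde L_W$ is controllable on $X$.

**Remark 1.** A change of coordinates $x_i\mapsto Px_i$ replaces $(A_i,F,W_e)$ by $(PA_iP^{-1},PFP^T,P^{-T}W_eP^{-1})$. It preserves the class of topologies. Hence a symmetric invertible $F$ may be taken diagonal with entries $\pm1$.

If $F$ is symmetric and invertible, define
$$q(x)=x^T(I\otimes F^{-1})x,\qquad q_A(x)=2x^T(I\otimes F^{-1})\tilde Ax .$$
With $z_e=(b_e^T\otimes I)x$, every solution of (1) satisfies
$$\dot q=q_A(x)-2\sum_e z_e^TW_ez_e. \tag{2}$$

**Definition 2.** The agents have a *quadratic barrier* if $F$ is symmetric and invertible and some $\mu\in\mathbb R$ satisfies
$$F^{-1}A_i+A_i^TF^{-1}\preceq\mu F^{-1}\quad\text{for all } i, \tag{3}$$
where $\mu=0$ is required when $F$ is positive or negative definite.

Under the standing assumption, (3) is equivalent to $q_A\le\mu q$ on $X$.

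## 4. Controllability and the Coefficient Matrices

We first prove two facts about switched systems. Then we show that semidefinite weights can imitate skew-symmetric weights of either sign, and deduce the criterion.

### 4.1 Two lemmas on switched systems

The first lemma is a compactness argument in the spirit of [21].

**Lemma 3.** If $\mathcal Z$ is controllable and $\mathcal Z'\subseteq\mathcal Z$ is dense, then a finite subset of $\mathcal Z'$ is controllable.

**Proof.** Choose a finite $\mathcal Z_0\subseteq\mathcal Z'$ with the same linear span as $\mathcal Z$, and fix $x_*\ne0$. By Lemma 1(b), there are nonempty open sets $O^\pm\subseteq\mathcal S(\pm\mathcal Z_0)x_*$.

For each $x$ in the shell $1\le\|x\|\le2$, there are $\Phi,\Psi\in\mathcal S(\mathcal Z)$ with $\Phi x\in O^-$ and $\Psi^{-1}x\in O^+$. These conditions are open. So $\Phi,\Psi$ can be taken in $\mathcal S(\mathcal Z')$, and they serve a neighborhood of $x$. By compactness, finitely many members of $\mathcal Z'$ connect any two points of the shell through $x_*$. By linearity they do so in every dilate of the shell, and these dilates overlap and cover $X\setminus\{0\}$. ∎

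**Lemma 4.** Let $\mathcal Z$ be irreducible. If $\pm\xi\eta^T\in\mathcal V(\mathcal Z)$ for some nonzero $\xi,\eta\in X$ with $\eta^T\xi=0$, then $\mathcal Z$ is controllable.

**Proof.** Fix $x_0\ne0$ and let $\mathcal C$ be the closure of $\mathcal S(\mathcal Z)x_0$.

The points with $\eta^Tx\ne0$ are dense in $\mathcal C$. Indeed, take $x\in\mathcal S(\mathcal Z)x_0$. The span of $\mathcal S(\mathcal Z)x$ is invariant and nonzero, so it is $X$. Thus $\eta^T\Phi x\ne0$ for some transition matrix $\Phi$. Multiply all durations in $\Phi$ by $\theta$. The resulting function $\eta^T\Phi_\theta x$ is analytic and not identically zero, so it is nonzero for arbitrarily small $\theta>0$.

Since $\exp(h\xi\eta^T)x=x+h(\eta^Tx)\xi$, it follows that $\xi$ lies in the subspace
$$U=\{u:\mathcal C+\mathbb Ru\subseteq\mathcal C\}.$$
For $u\in U$, $Z\in\mathcal Z$, $x\in\mathcal C$ and $h\in\mathbb R$,
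$$x+hZu=\lim_{\gamma\to\infty}\big[\exp(Z/\gamma)(x+\gamma hu)-\gamma hu\big]\in\mathcal C .$$
Hence $U$ is invariant, so $U=X$ and $\mathcal C=X$. Apply Lemma 1(c). ∎

### 4.2 Motions generated by matrix weights

In the rest of this section, $\mathcal Z$ is the set of all $\tilde L_W$, and $\mathcal V,\mathfrak g$ refer to it. The empty topology gives $\tilde A\in\mathcal V$. Letting one weight grow gives $-L_e\otimes FS\in\mathcal V$ for all $S\succeq0$.

**Lemma 5.** For every edge $e$ and every skew-symmetric $\Omega$, we have $L_e\otimes F\Omega\in\mathfrak g$.

**Proof.** Let $\varepsilon>0$, and let $x(t)$ solve $\dot x=-(L_e\otimes F(\Omega+\varepsilon I))x$, starting in a closed invariant set. The vector $z=z_e$ solves $\dot z=-2F(\Omega+\varepsilon I)z$. If $z(0)=0$, then $x$ is constant. Otherwise $z$ never vanishes, and we put
$$\varphi=(\Omega+\varepsilon I)z,\qquad W_e(t)=\frac{\varphi\varphi^T}{\varepsilon\|z\|^2}\succeq0 .$$
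Since $\varphi^Tz=\varepsilon\|z\|^2$, we have $W_ez=\varphi$. Therefore $\dot x=-(L_e\otimes FW_e(t))x$.

Approximating the continuous function $W_e(t)$ by piecewise constant ones shows that $x(t)$ stays in the invariant set. Thus $-L_e\otimes F(\Omega+\varepsilon I)\in\mathcal V$. Let $\varepsilon\to0$, and repeat with $-\Omega$. ∎

For adjacent edges $e,f$, let $g_1,g_2$ be the unit vectors along $b_e+b_f$ and $b_e-b_f$. They are orthogonal, and
$$b_e=\alpha g_1+\beta g_2,\qquad b_f=\alpha g_1-\beta g_2,\qquad \alpha,\beta>0,\quad \alpha^2-\beta^2=\pm1. \tag{4}$$

**Lemma 6.**

(a) For every square matrix $Y$ and $k\ge1$, the Lie algebra generated by $L_e\otimes Y$ and $L_f\otimes Y$ contains $\big(g_1g_2^T-(-1)^kg_2g_1^T\big)\otimes Y^k$.

(b) The matrices $L_e$, $e\in E$, generate $\mathfrak{gl}(X_0)$.

(c) If every $(A_i,F)$ is controllable, then $\mathcal Z$ is irreducible.

**Proof.** (a) For $k=1$, use $L_e-L_f=2\alpha\beta(g_1g_2^T+g_2g_1^T)$. Bracketing with $L_e+L_f=2\alpha^2g_1g_1^T+2\beta^2g_2g_2^T$ multiplies $g_1g_2^T$ and $g_2g_1^T$ by opposite nonzero numbers. The claim follows by induction.

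(b) By (a) with $Y=1$, the algebra contains $g_1g_2^T$ and $g_2g_1^T$. Together with $L_e$, these generate all linear maps of $\operatorname{span}\{b_e,b_f\}$. So it contains $b_eb_f^T$ for equal or adjacent edges. Suppose it contains $b_eb_f^T$ for some pair $e,f$, and let $f'$ be adjacent to $f$. Then
$$[b_eb_f^T,L_{f'}]=(b_f^Tb_{f'})\,b_eb_{f'}^T-(b_{f'}^Tb_e)\,b_{f'}b_f^T$$
shows that it contains $b_eb_{f'}^T$. Connectivity gives all pairs of edges.

(c) A nonzero invariant subspace is invariant under $\tilde A$ and under $L_e\otimes FS$ for all symmetric $S$. It contains a vector with some $z_e\ne0$. As $Sz_e$ ranges over $\mathbb R^d$, it contains $b_e\otimes\operatorname{im}F$. Since $F\neq0$, this passes to adjacent edges, so it contains $X_0\otimes\operatorname{im}F$. Invariance under $\tilde A$ then gives $X$. ∎

**Lemma 7.** Let $F=\operatorname{diag}(\delta_1,\dots,\delta_d)$ with $\delta_a=\pm1$. Suppose that all $\delta_a$ are equal or that $r\ge2$. Then the group generated by the matrices $\exp\big(hL_e\otimes F(E_{ab}-E_{ba})\big)$, $h\in\mathbb R$, is transitive on each nonempty level set $\{q=c\}$ with $c\ne0$.

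**Proof.** The generators preserve $q$. Write $x=\sum_ax^{(a)}\otimes\mathbf e_a$ with $x^{(a)}\in X_0$. Fix $a\ne b$ and put $Y=F(E_{ab}-E_{ba})$, so that $Y^2=-\delta_a\delta_b(E_{aa}+E_{bb})$.

A bracket of length $k$ in the $L_e\otimes Y$ is the same bracket in the $L_e$, tensored with $Y^k$. The bracket in the $L_e$ is symmetric for odd $k$ and skew-symmetric for even $k$. By Lemma 6(b), the Lie algebra of the group contains $S\otimes Y$ and $\Omega\otimes Y^2$ for all symmetric $S$ and skew-symmetric $\Omega$ on $X_0$.

If $\delta_a=\delta_b$, these generate the unitary group acting on $x^{(a)}+\mathrm ix^{(b)}$, which is transitive on spheres. All components of one sign can therefore be merged into a chosen component, with any direction. This settles the definite case.

In the indefinite case, we are left with two components, where $\delta_a=1$ and $\delta_b=-1$. Put $p^\pm=x^{(a)}\pm x^{(b)}$, so that $q=(p^+)^Tp^-$. The group contains all maps
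$$(p^+,p^-)\mapsto(Pp^+,P^{-T}p^-),\qquad P\in GL^+(X_0).$$
Since $r\ge2$, the vector $p^+$ can be sent to any nonzero vector. For $v\perp p^+$, the choice $P^{-1}=I+p^+v^T$ fixes $p^+$ and adds $cv$ to $p^-$. This proves transitivity. ∎

### 4.3 The case of arbitrary coefficient matrices

**Theorem 1.** Let $n\ge3$. The following statements are equivalent.

1. The family of all topologies on $G$ controls system (1).
2. Some finite family of definite topologies controls system (1).
3. Every pair $(A_i,BK)$ is controllable, and the agents have no quadratic barrier.

**Proof.** Statements 1 and 2 are equivalent by Lemma 3.

*Necessity of 3.* If $F=0$, each reachable set is a single trajectory, so statement 1 fails. If $F\ne0$ and some $(A_i,F)$ is uncontrollable, the smallest $\tilde A$-invariant subspace containing $X_0\otimes\operatorname{im}F$ is nonzero, proper, and invariant under all $\tilde L_W$.

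If there is a barrier, (2) gives $\dot q\le\mu q$. For indefinite $F$, no solution passes from $q<0$ to $q>0$. For definite $F$, the nonconstant function $q$ never increases. In both cases statement 1 fails.

*Sufficiency of 3.* By Lemma 6(c), $\mathcal Z$ is irreducible. There are three cases.

**Case 1: $F$ is symmetric and singular.** Choose $\kappa\ne0$ and $v$ with $F\kappa=0$ and $Fv\ne0$. Lemma 5 with $\Omega=v\kappa^T-\kappa v^T$ gives $(b_e\otimes Fv)(b_e\otimes\kappa)^T\in\mathfrak g$. Since $\kappa^TFv=0$, Lemma 4 applies.

**Case 2: $F$ is not symmetric.** Choose $a,b$ with $F_{ab}\ne F_{ba}$, and put $Y=F(E_{ab}-E_{ba})$. This matrix has rank at most two and nonzero trace. Its set of nonzero eigenvalues is therefore nonempty and disjoint from its negative. Let $\Pi$ be the spectral projector of $Y$ for this set.

Hermite interpolation gives a real polynomial $p$ with $p(0)=0$, $p(Y)=\Pi$ and $p(-Y)=0$. Since $n\ge3$, there are adjacent edges $e,f$. Lemmas 5 and 6(a) give
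$$H:=g_1g_2^T\otimes p(Y)-g_2g_1^T\otimes p(-Y)=g_1g_2^T\otimes\Pi\in\mathfrak g .$$
As $H^2=0$, every $Z\in\mathcal V$ satisfies
$$-HZH=\lim_{h\to\infty}h^{-2}\exp(hH)Z\exp(-hH)\in\mathcal V .$$
We have $\Pi F\ne0$ because $\Pi Y\ne0$. Choose $w$ with $\Pi Fw\ne0$ and $\Pi^Tw\ne0$. Take $Z=-L_e\otimes Fww^T$, and then $Z=-L_f\otimes Fww^T$. By (4),
$$\pm\alpha\beta\,(g_1\otimes\Pi Fw)(g_2\otimes\Pi^Tw)^T\in\mathcal V .$$
Since $g_1\perp g_2$, Lemma 4 applies.

**Case 3: $F$ is symmetric and invertible.** Normalize $F$ as in Remark 1. We first show that each nonempty level set $\{q=c\}$, $c\ne0$, contains a point where $q_A>0$.

For definite $F$, this follows by homogeneity from the failure of $q_A\le0$. For indefinite $F$, we use Finsler's lemma [22]: if $q$ is indefinite and $q_A\le0$ on $\{q=0\}$, then $q_A\le\mu q$ for some $\mu$. As there is no barrier, some $x_*$ satisfies $q(x_*)=0<q_A(x_*)$. The nondegenerate form $q$ takes both signs arbitrarily near $x_*$, and homogeneity gives the claim.

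Let $\mathcal C$ be the closure of the reachable set of a nonzero state, and let $J=q(\mathcal C)\setminus\{0\}$. By Lemmas 5 and 7, $\mathcal C$ contains the whole level set of each $c\in J$. Scaling points then shows that $J$ is closed in $\mathbb R\setminus\{0\}$.

The flow of $-\sum_eL_e\otimes F\in\mathcal V$ strictly decreases $q$ at every nonzero point. The flow of $\tilde A$ strictly increases $q$ at some point of every nonzero level. Hence $J$ is nonempty and open, so it is a union of components of $\mathbb R\setminus\{0\}$.

For definite $F$, this gives $\mathcal C=X$. For indefinite $F$, it gives $x_*\in\mathcal C$. The two flows lead from $x_*$ to both signs of $q$, so again $\mathcal C=X$. Lemma 1(c) completes the proof. ∎

**Remark 2.** The graph enters the criterion only through connectivity and balance. In particular, if the pairs $(A_i,BK)$ are controllable and $BK$ is singular or nonsymmetric, no leader is needed to move between nonzero states of $X$.

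## 5. Controllability with Two or Three Topologies

Theorem 1 does not bound the size of the family. This section gives bounds that are independent of $G$ and $d$. Here $n\ge2$ is allowed.

### 5.1 The case of underactuated agents

**Theorem 2.** Let all $A_i=A$, with $(A,F)$ controllable and $F$ singular. If $d=2$, assume also that $F$ is symmetric. For every edge $e_0$, there are two definite topologies that differ only on $e_0$ and control system (1).

**Proof.** There are $\kappa\ne0$ and $v$ with
$$F\kappa=0,\qquad Fv\ne0,\qquad \kappa^TFv=0 .$$
This is immediate for symmetric $F$. For $d\ge3$, it holds because one of the nonzero spaces $\ker F$ and $\operatorname{im}F$ has dimension at least two. Put $\xi_0=b_{e_0}\otimes Fv$ and $\eta_0=b_{e_0}\otimes\kappa$. We first make the network controllable and observable through this scalar channel, as in the decentralized design of Corfmat and Morse [23].

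*Step 1: an irreducible polynomial.* Let $R(\lambda)=(\lambda I-A)^{-1}F$. The functions $R$ and $Rv$ are nonzero, and so is $\kappa^TR$ by controllability. Hence a generic list $w_1,\dots,w_M\in\mathbb R^d$, with $M=d(d+1)/2$, has two properties:

- the matrices $w_kw_k^T$ span the symmetric matrices;
- none of $\kappa^TRw_k$, $w_k^TRv$ and $w_k^TRw_l$ with $k\ne l$ vanishes identically.

For $\iota=(e,k)$, put $\xi_\iota=b_e\otimes Fw_k$ and $\eta_\iota=b_e\otimes w_k$. Including the index $\iota=0$, define
$$Z(\theta)=I\otimes A-\sum_\iota\theta_\iota\xi_\iota\eta_\iota^T,\qquad \chi(\lambda,\theta)=\det(\lambda I-Z(\theta)).$$
We claim that $\chi$ is irreducible over $\mathbb C$.

Suppose $\chi=\chi_1\chi_2$. Since $\chi$ is affine in each $\theta_\iota$, each such variable occurs in at most one factor. With $Q=I\otimes(\lambda I-A)^{-1}$,
$$\partial_\iota\partial_{\iota'}\log\chi\big|_{\theta=0}=-(\eta_\iota^TQ\xi_{\iota'})(\eta_{\iota'}^TQ\xi_\iota).$$
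If this is nonzero, the two variables occur in the same factor. It is nonzero for the indices $0$ and $(e_0,k)$. It is also nonzero for $(e,k)$ and $(f,l)$ when $k\ne l$ and the edges are equal or adjacent. By connectivity, all the variables occur in one factor, say $\chi_1$.

A root $\lambda_*$ of $\chi_2$ would then be an eigenvalue of every $Z(\theta)$. However, some real symmetric $S$ makes $P=\lambda_*I-A+FS$ invertible. To see this, choose $S$ so that $P$ has maximal rank. If $P$ is singular, take nonzero $\ell,u$ with $\ell^TP=0$ and $Pu=0$. The Hautus test gives $\ell^TF\ne0$. For a real $w$ with $\ell^TFw\ne0$ and $w^Tu\ne0$, adding $ww^T$ to $S$ raises the rank, a contradiction.

Let $\nu_j>0$ be the eigenvalues of $\sum_eL_e$ on $X_0$. The matrices $I\otimes A-h\sum_eL_e\otimes FS$ are among the $Z(\theta)$. Their characteristic polynomials take the value $\prod_j\det(\lambda_*I-A+h\nu_jFS)$ at $\lambda_*$, which is a nonzero polynomial in $h$. Thus $\chi_2$ has no root and is constant.

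*Step 2: an irreducible line of matrices.* The polynomial $\partial_0\chi$ is nonzero and has lower degree in $\lambda$ than the monic polynomial $\chi$. By Step 1, their resultant in $\lambda$ is nonzero. Choose $\theta$ with positive entries at which they are coprime, and put $Z=Z(\theta)$. Then
$$\eta_0^T(\lambda I-Z)^{-1}\xi_0=\partial_0\chi/\chi$$
has degree $N$, so $(Z,\xi_0)$ is controllable and $(\eta_0^T,Z)$ is observable.

Consider the line $\mathcal Z=Z+\mathbb R\,\xi_0\eta_0^T$. By observability, a nonzero invariant subspace is not contained in $\eta_0^\perp$. It therefore contains $\xi_0$ and equals $X$. Also $\pm\xi_0\eta_0^T\in\mathcal V(\mathcal Z)$, because this cone is closed. By Lemma 4, $\mathcal Z$ is controllable.

*Step 3: two topologies.* By Lemma 3, a finite subset of the line is controllable. It lies in the segment between its two extreme members. By the Lie–Trotter formula, these two have dense reachable sets, so they are controllable by Lemma 1(c).

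Finally, every point of the line comes from a definite topology. Take $W_e=\sum_k\theta_{(e,k)}w_kw_k^T\succ0$, and add
$$h(v\kappa^T+\kappa v^T)+\gamma\kappa\kappa^T$$
to $W_{e_0}$. This changes $FW_{e_0}$ by exactly $hFv\kappa^T$. For each $h$, the new weight is positive definite when $\gamma$ is large. ∎

### 5.2 The case of fully actuated agents

We now ask one switching sequence to apply a prescribed linear map to all initial states at once.

Order the eigenvalues $\mu_j$ of a real matrix by decreasing modulus. Call the matrix *$k$-reversing* if $|\mu_k|>|\mu_{k+1}|$ and $\mu_1\cdots\mu_k<0$. This condition is open and is preserved by positive scaling. The idea of combining Lemma 2 with a topological obstruction appears in [19].

**Lemma 8.** Suppose that $\operatorname{Lie}\mathcal Z\supseteq\mathfrak{sl}(X)$, and that $\mathcal S(\mathcal Z)$ contains a $k$-reversing matrix for every $1\le k<N$. Then every element of $GL^+(X)$ has a positive multiple in $\mathcal S(\mathcal Z)$.

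**Proof.** Replace the members of $\mathcal Z$ by their traceless parts, which only rescales the transition matrices. By Lemma 1(a), the resulting semigroup has interior in $SL(X)$. Suppose it is proper. Lemma 2 gives $k$, an invariant set $\mathcal K$ of $k$-planes, and a common transverse subspace $U_0$.

Let $\Phi$ be a $k$-reversing transition matrix. Let $U^+$ be its dominant $k$-dimensional spectral subspace, and $U^-$ the complementary one. Since $\mathcal K$ has interior, it contains a plane transverse to $U^-$. The iterates of this plane under $\Phi$ converge to $U^+$, so $U^+\in\mathcal K$.

Running the switching sequence gives a path $\Phi_t$ from $I$ to $\Phi$ in the semigroup. Each $\Phi_tU^+$ is transverse to $U_0$. Hence $\Phi_t|_{U^+}$, followed by projection onto $U^+$ along $U_0$, is always invertible. But its determinant moves continuously from $1$ to $\mu_1\cdots\mu_k<0$, a contradiction. ∎

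**Theorem 3.** Let $BK\succ0$. There is a nonempty open set of triples of definite topologies with the following properties.

(a) For every $\Psi\in GL^+(X)$, some switching sequence among the three has transition matrix $c\Psi$ with $c>0$.

(b) If $\sum_i\operatorname{tr}A_i>0$, the three together with the empty topology produce every $\Psi\in GL^+(X)$ exactly.

If $\sum_i\operatorname{tr}A_i\le0$, no family of topologies produces all of $GL^+(X)$.

**Proof.** By Remark 1, take $F=I$.

*Step 1: a decoupled triple.* There are scalars $c_e>0$ such that $\Lambda=\sum_ec_eL_e$ has eigenvalues $0<\nu_1<\dots<\nu_r$ on $X_0$ with $\nu_{j+1}>2\nu_j$. Indeed, select edges whose vectors form a basis of $X_0$, and insert them one at a time with rapidly decreasing weights. Each insertion creates one new, arbitrarily small, positive eigenvalue. Give the remaining edges still smaller weights. Let $v_j$ be orthonormal eigenvectors.

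Choose $0<\omega_1<\dots<\omega_d<1/2$ with $\omega_{a+1}\nu_1>2\omega_a\nu_r$, and put $R_1=\operatorname{diag}(\omega_a)$. Choose $R_2\succ0$ with no zero entry and $\|R_2\|<1/2$. Then $R_3=I-R_1-R_2\succ0$. Define
$$H_l=\Lambda\otimes R_l\quad(l=1,2,3),\qquad H_0=H_1+H_2+H_3=\Lambda\otimes I .$$

Give the basis vector $v_j\otimes\mathbf e_a$ the position $(a-1)r+j$. In this order, $H_1$ is diagonal and each entry is more than twice the preceding one. Thus the off-diagonal matrix units are eigenvectors of $[H_1,\cdot\,]$ with distinct nonzero eigenvalues. Consequently:

(∗) A Lie algebra containing $H_1$ and a matrix $H$ contains each off-diagonal matrix unit at which $H$ has a nonzero entry.

*Step 2: reversing matrices.* Let $\mathcal S_0=\mathcal S(\{-H_1,-H_2,-H_3\})$. By the Lie–Trotter formula, its closure contains $\exp(h(H_l-H_0))$ for $h\ge0$. The matrix $H_0$ commutes with each $H_l$. So for every $\Sigma$ in the group generated by $\exp(\mathbb RH_1)$ and $\exp(\mathbb RH_2)$, there is $\tau\ge0$ with $\Sigma\exp(-\tau H_0)\in\overline{\mathcal S_0}$.

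By (∗), this group contains
$$\Sigma_j=\exp\big(\pi\,v_jv_j^T\otimes(E_{1d}-E_{d1})\big).$$
This matrix changes the signs at positions $j$ and $(d-1)r+j$ and fixes the other basis vectors. Given $1\le k<N$, take $j=\min\{k,r\}$. Exactly one of these two positions is at most $k$.

For large $h$, the diagonal matrix $\Sigma_j\exp(-\tau H_0-hH_1)\in\overline{\mathcal S_0}$ has entries of strictly decreasing modulus, so it is $k$-reversing. By openness, $\mathcal S_0$ itself contains a $k$-reversing matrix for each $k$. This persists under small perturbations of the three generators.

*Step 3: perturbation.* Let $\mathcal L$ be the space of matrices $\sum_eL_e\otimes S_e$ with $S_e$ symmetric. It is irreducible, by Lemma 6(c) with $A_i=0$. Join two basis positions if some member of $\mathcal L$ has a nonzero entry there. By irreducibility, the resulting graph is connected.

A generic $H_2'\in\mathcal L$ near $H_2$ has all these entries nonzero, and it comes from a definite topology. By (∗),
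$$\operatorname{Lie}\{H_1,H_2'\}\supseteq\mathfrak{sl}(X). \tag{5}$$
This property is also open, since finitely many brackets span $\mathfrak{sl}(X)$. For large $\gamma$, Lemma 8 therefore applies to
$$\gamma^{-1}\tilde A-H_1,\qquad\gamma^{-1}\tilde A-H_2',\qquad\gamma^{-1}\tilde A-H_3,$$
and to all nearby triples. Multiplying by $\gamma$ gives matrices $\tilde L_W$ of definite topologies. This proves (a). For large $\gamma$, their traces are negative.

*Step 4: the scalar factor.* Suppose $\sum_i\operatorname{tr}A_i>0$, and let $\mathcal S$ be the semigroup after the empty topology is added. Its Lie algebra is $\mathfrak{gl}(X)$. By Lemma 1(a), its interior contains matrices with determinant above $1$ and matrices with determinant below $1$.

Perturb either kind to have distinct eigenvalues whose arguments are rational multiples of $\pi$. A power $\Phi\in\operatorname{int}\mathcal S$ is then positive diagonal in a real basis. Let $P$ be a signed cyclic permutation of this basis with determinant $1$. By (a), $cP\in\mathcal S$ for some $c>0$. Hence
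$$(cP\Phi^m)^{2N}=c^{2N}(\det\Phi)^{2m}I\in\operatorname{int}\mathcal S\qquad(m\ge1).$$
Thus $\{\rho>0:\rho I\in\operatorname{int}\mathcal S\}$ is an open semigroup with elements on both sides of $1$. Two such elements can be chosen with rationally related logarithms, so the semigroup contains $1$ and equals $(0,\infty)$. Together with (a), this proves (b).

If $\sum_i\operatorname{tr}A_i\le0$, every $\tilde L_W$ has nonpositive trace on $X$. All transition matrices then have determinant at most $1$. ∎

**Remark 3.** The assumption $d\ge2$ is essential. Take $d=1$, $A_i=0$, $F=1$, and a tree with $n\ge3$. Some diagonal sign matrix $\Delta$ makes every $\Delta L_e\Delta$ entrywise nonnegative. All inverse transition matrices then preserve the nonzero pointed cone $\{x\in X:\Delta x\ge0\}$. So (a) fails for every family of topologies.

**Remark 4.** The number three cannot be lowered in general. Take one edge, $d=2$, $A_i=0$ and $F=I$. Any two weights have nonpositive off-diagonal entries in a suitable orthonormal basis: diagonalize the first and adjust one sign. Their flows then preserve a quadrant.

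## 6. Control Energy and Observability Analysis

In this section $A_i=0$ and $BK=I$, and all topologies are allowed. This is the usual matrix-weighted consensus system. It has the barrier $q=\|x\|^2$, and the next theorem shows that nothing else restricts its motion between nonzero states.

**Theorem 4.** For every $T>0$, the set reachable at time $T$ from $x\in X\setminus\{0\}$ is
$$\{x\}\cup\{x'\in X:0<\|x'\|<\|x\|\}.$$

**Proof.** Transition matrices are invertible. By (2), the norm never increases. If it stays constant, then all $W_ez_e=0$, so the state is constant. The empty topology keeps $x$ fixed.

By Lemmas 5 and 7, the closure of the reachable set is a union of spheres. The topology $W_e=I$ decreases the norm continuously toward zero, so this closure is the closed ball of radius $\|x\|$.

Let $0<\|x'\|<\|x\|$. The rank condition holds by (5). By Lemma 1(b), the states that can be steered to $x'$ include a nonempty open subset of this ball. One of them is reachable from $x$. Rescaling the weights makes the total time equal to $T$. ∎

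Now make agent 1 a leader by adding $\mathbf e_1\otimes y(t)$, with $y(t)\in\mathbb R^d$, to (1). Consider the full state in $\mathbb R^{nd}$, with projections $\hat x$ on $X$ and $\bar x$ on $X^\perp$. Let $\mathcal E_T(x^0,x^1)$ be the infimum of $\int_0^T\|y\|^2dt$ over all inputs and switching sequences that steer $x^0$ exactly to $x^1$ in time $T$.

**Theorem 5.** For all $x^0,x^1\in\mathbb R^{nd}$,
$$\mathcal E_T(x^0,x^1)=\frac1T\max\Big\{n\|\bar x^1-\bar x^0\|^2,\ \frac nr\big(\|\hat x^1\|-\|\hat x^0\|\big)_+^2\Big\}. \tag{6}$$
In particular, $\mathcal E_T(x^0,x^1)=(\|x^1\|-\|x^0\|)_+^2/T$ on every unbalanced graph.

**Proof.** Write the right side of (6) as $\ell_*^2/T$ with $\ell_*\ge0$, and put $\rho=\sqrt{r/n}$. The projection of $\mathbf e_1\otimes y$ on $X$ has norm $\rho\|y\|$. For balanced $G$, its projection on $X^\perp$ has norm $\|y\|/\sqrt n$. The couplings leave $\bar x$ unchanged and do not increase $\|\hat x\|$. Hence $\int_0^T\|y\|dt\ge\ell_*$, and the Cauchy–Schwarz inequality gives the lower bound.

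For the upper bound, first let $\hat x^1\ne0$, and fix $\ell>\ell_*$. Choose $\zeta\in\mathbb R^d$ of norm $\sqrt n\|\bar x^1-\bar x^0\|$ such that $\mathbf e_1\otimes\zeta$ projects to $\bar x^1-\bar x^0$ on $X^\perp$. Write $\zeta=\zeta_1+\zeta_2$ with nonzero summands and $\|\zeta_1\|+\|\zeta_2\|=\ell$. Fix $0<\theta<1$ and a small $\delta>0$. For $k=1,2$, perform two operations.

- In time $\delta$, with $y=0$, use Theorem 4 to align $\hat x$ with the projection of $\mathbf e_1\otimes\zeta_k$ on $X$, keeping the fraction $\theta$ of its norm. If $\hat x=0$, just wait.
- With the empty topology, apply a constant input of norm $\ell/(T-3\delta)$ and integral $\zeta_k$.

Now $\bar x=\bar x^1$. For $\theta$ close to $1$,
$$\|\hat x\|\ge\theta^2(\|\hat x^0\|+\rho\ell)>\|\hat x^1\|.$$
Theorem 4 completes the transfer in the remaining time $\delta$. The energy used is $\ell^2/(T-3\delta)$, which can be made arbitrarily close to $\ell_*^2/T$.

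If $\hat x^1=0$, take a unit vector $v$ and steer to $x^1-\delta\,\mathbf e_1\otimes v$ in time $T-\delta$. Then apply $y=v$ with the empty topology, at an extra cost of $\delta$. Let $\delta\to0$. ∎

**Remark 5.** On an unbalanced graph, a unit target has infimal cost $1/T$ from rest. This equals the cost of actuating every agent directly. With weights that are multiples of the identity, the couplings cannot increase $\sum_i\|x_i\|$. A unit target spread evenly over the agents then costs at least $n/T$.

The dual statement says that one scalar sample can deliver any linear functional on $X$, with arbitrarily little attenuation.

**Corollary 1.** Let $c,\ell\in X$ with $0<\|\ell\|<\|c\|$, and let $T>0$. Some switching sequence for (1) gives $c^Tx(T)=\ell^Tx(0)$ for every initial state.

**Proof.** Theorem 4 gives a transition matrix $\Phi$ with $\Phi c=\ell$. The generators are symmetric, so the reversed sequence has transition matrix $\Phi^T$. ∎

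On an unbalanced graph, $c^Tx$ can be one component of one agent. On any graph, it can be one component of an edge difference $z_e$.

Finally, one spare component removes the factor $c$ of Theorem 3 in the limit. Let $X'\subset X$ consist of the states in which the last component of every agent is zero. The proof drags a vector by closely spaced projections, a device known from quantum measurement [24].

**Theorem 6.** Let $d\ge3$. A linear map $\Psi:X'\to X'$ is a limit of restrictions of transition matrices to $X'$ if and only if $\|\Psi\|\le1$.

**Proof.** Necessity follows from (2). The maps $X'\to X'$ obtained as such limits form a closed semigroup $\mathcal T$, because transition matrices are contractions.

For $w\ne0$, the matrix $\exp(-hL_e\otimes ww^T)$ tends, as $h\to\infty$, to the orthogonal projection along $b_e\otimes w$. Fix a unit vector $v\perp\mathbf e_d$, and apply these projections successively with
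$$w_j=\cos(j\pi/M)\,\mathbf e_d+\sin(j\pi/M)\,v,\qquad j=1,\dots,M.$$
Their product multiplies $b_e\otimes v$ by $-\cos^M(\pi/M)$ and fixes its orthogonal complement in $X'$. Letting $M\to\infty$ shows that $\mathcal T$ contains the reflection with normal $b_e\otimes v$.

Products of two such reflections give all $\exp(hL_e\otimes(E_{ab}-E_{ba}))$ with $a,b<d$. By Lemma 7 in dimension $d-1\ge2$, the group generated by the reflections is transitive on the unit sphere of $X'$. By conjugation it contains every reflection, so it is $O(X')$.

The flow of $-L_e\otimes vv^T$ and its limit scale one direction of $X'$ by any factor in $[0,1]$. The singular value decomposition now gives every contraction. ∎

## 7. Examples

In Examples 1 to 3, $G$ is any connected signed graph with $n\ge3$, and $d=2$.

**Example 1.** Consider double integrators,
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$
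For every $K\ne0$, the matrix $BK$ is singular and $(A,BK)$ is controllable, so Theorem 1 applies. For $K=(0\ \ 1)$, Theorem 2 applies as well. With suitable fixed weights elsewhere, toggling one prescribed link between two values controls the network.

**Example 2.** Let $BK=I$ and
$$A=\begin{pmatrix}-1&a\\0&-1\end{pmatrix}.$$
The eigenvalues of $A+A^T$ are $-2\pm a$. By Theorem 1, switching controls the network exactly when $|a|>2$, although each isolated agent is stable for every $a$.

**Example 3.** Let $A=0$ and $BK=I+\varepsilon(E_{12}-E_{21})$. Every fixed definite topology is asymptotically stable on $X$, with Lyapunov function $\sum_ez_e^TW_ez_e$. For $\varepsilon=0$, the reachable set is that of Theorem 4. For every $\varepsilon\ne0$, Theorem 1 shows that switching reaches all nonzero states of $X$.

**Example 4.** Consider first-order agents on a cycle with one negative edge and one leader. The graph is unbalanced. By Theorem 5, every unit target has infimal cost $1/T$ from rest, whatever the length of the cycle.

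## 8. Conclusion

This paper treated the switching of matrix-weighted signed topologies as a control in its own right. Firstly, under the standing assumption and for at least three agents, uncontrollable agent modes and one quadratic barrier were shown to be the only obstructions. Secondly, two topologies were shown to suffice for the underactuated agents of Theorem 2. Thirdly, for $BK\succ0$, three topologies were shown to control the transition matrix up to scale. Finally, the reachable set, the infimal energy and an observability property were obtained for first-order agents.

The weights in these results are designed rather than prescribed, and their magnitude, the number of switches and the dwell times are not estimated. Such estimates, and the case of agents with different matrices $B_iK$, are left for future work.
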